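\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Xn}{\mathbf{X}^{[n]}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\vep}{\varepsilon}

\title[Large deviations of self-normalized moving averages]{Hidden regular variation and large deviations of self-normalized heavy-tailed moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider MA($\infty$) processes whose coefficients decay faster than every power and whose i.i.d.\ innovations are regularly varying with index $\alpha$, with balanced tails or bounded below. For $p\ne\alpha$ we encode an $\ell^p$-normalized sample of length $n$ by a probability measure on sequence space. For this measure we prove sharp large deviation asymptotics of every polynomial order and a full large deviation principle with speed $\log n$. Rare events are caused by finitely many groups of neighboring large innovations, inside the sample or at its ends. For $\alpha\neq 2$, with centered innovations if $\alpha>2$, this gives the large deviation asymptotics of sample autocorrelations, constants included, outside a countable set of levels. The exponent is a step function of the level. When $\alpha<2$ its finite values are integers that do not depend on $\alpha$.
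\end{abstract}

\maketitle

\section{Introduction}

This paper asks how likely it is that a long sample from a moving average
\begin{equation}\label{ma}
X_t=\sum_{j=0}^\infty\psi_jZ_{t-j},\qquad t\in\bbZ,
\end{equation}
displays the wrong dependence structure. The $Z_i$ are i.i.d.\ with regularly varying tails of index $\alpha>0$. The basic example is the sample autocorrelation. Davis and Resnick \cite{DR85,DR86} showed that
\begin{equation}\label{acf}
\hat\rho_n(h)=\frac{\sum_{t=1}^{n-h}X_tX_{t+h}}{\sum_{t=1}^nX_t^2}\ \stackrel{P}{\longrightarrow}\ \rho(h)=\frac{\sum_j\psi_j\psi_{j+h}}{\sum_j\psi_j^2}
\end{equation}
even when the variance is infinite, and they found the limit laws. For Gaussian processes the large deviations of such statistics are understood, both at the process level \cite{DV} and in sharp form \cite{BGR,BGL}. We develop a corresponding theory for regularly varying innovations.

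Much of the large deviation theory of heavy-tailed time series rests on one large shock; see \cite{HS,MW,WS}. Closest to our setting is \cite{BMW}, where a sample conditioned to have a large $\ell^p$ norm is shown to look like a single extremal cluster. Weak limits under $\ell^p$ self-normalization are studied in \cite{MMW}. For \eqref{ma}, the single cluster is a multiple of $(\psi_j)$, whose autocorrelation is exactly $\rho$. It therefore cannot explain a failure of \eqref{acf}. Deviations caused by several shocks are treated for random walks and point processes in \cite{RBZ,DTW}, and for Poisson cluster and Hawkes processes in \cite{BW,BLWZ}. In the limits of \cite{RBZ,DTW} the shocks fall at distinct macroscopic times. Such shocks again produce the autocorrelation $\rho$.

What is needed is the interaction of large innovations at bounded distance. This is the subject of hidden regular variation in sequence space, developed for i.i.d.\ sequences by Lindskog, Resnick and Roy \cite{LRR}. Resnick and Roy \cite{RR} obtained an infinite sequence of hidden limit measures for finite order moving averages. They proved first order regular variation for MA($\infty$), and proposed applying further functionals on sequence space. Their measures, taken modulo shifts, are the building blocks of our limits. A mapping argument does not suffice here, because the sample grows, its bulk contributes to the statistic, and the normalization is random.

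A simple case shows the kind of answer we obtain. Let $X_t=Z_t$ satisfy the tail assumption (A1) below, with $\alpha\ne2$ and with $EZ_0=0$ if $\alpha>2$. For $k\ge2$ and $\cos\frac{\pi}{k}<x<\cos\frac{\pi}{k+1}$,
\[
P[\hat\rho_n(1)>x]\sim
\begin{cases}
C(x)\,n^{1-k}, & \alpha<2,\\
C(x)\,n\,P[|Z_0|>\sqrt n]^k, & \alpha>2,
\end{cases}
\]
with an explicit $C(x)>0$. For dependent data the ends of the sample also matter. When $\alpha>2$ and $\rho(h)\neq0$, they give the leading term in the probability that \eqref{acf} fails by a small fixed amount.

Section 2 introduces the empirical spectral process $L_n$, a random probability measure on $\R^{\bbZ}$. Sample autocorrelations and other homogeneous ratio statistics are continuous linear functionals of it. Section 3.1 gives the assumptions and constructs the limit measures. Section 3.2 contains the main theorem, which gives the asymptotics of $P[L_n\in\cdot\,]$ at all polynomial orders, and the resulting large deviation principle. Sections 3.3 and 3.4 apply it to ratio statistics and autocorrelations. Throughout, the coefficients decay faster than every power, which covers all causal ARMA processes, and the normalizing exponent $p$ differs from $\alpha$.

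\section{Basics of hidden regular variation and the empirical spectral process}

\subsection{$\bbM$-convergence and notation}

Let $\bbC$ be a closed subset of a complete separable metric space $\bbS$. The class $\bbM(\bbS\setminus\bbC)$ consists of the Borel measures on $\bbS\setminus\bbC$ that are finite on sets at positive distance from $\bbC$. Convergence $\mu_n\to\mu$ in this class is equivalent to
\[
\mu(A^\circ)\le\liminf_n\mu_n(A)\le\limsup_n\mu_n(A)\le\mu(\bar A)
\]
for all Borel sets $A$ at positive distance from $\bbC$; see \cite{HL,LRR}. One speaks of hidden regular variation when removing the support of one limit reveals another limit under a larger regularly varying normalization. We use Karamata's theorems and Potter's bounds as in \cite{BGT}.

Fix $p>0$. For $x\in\R^{\bbZ}$ write $\|x\|^p=\sum_t|x_t|^p$ and $(\theta^tx)_s=x_{s+t}$. For every $p>0$,
\[
\|x^1+\dots+x^k\|^p\le k^p\sum_{j=1}^k\|x^j\|^p .
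\]
Intervals of time are intervals of integers. In proofs, $C$ denotes a finite constant that may change from line to line.

\subsection{The empirical spectral process}

Give $\R^{\bbZ}$ the product topology. For $x\in\ell^p(\bbZ)$ define a finite measure on $\R^{\bbZ}$ by
\[
M(x)=\sum_{t:\,x_t\ne0}|x_t|^p\,\delta_{\theta^tx/|x_t|}.
\]
Its total mass is $|M(x)|=\|x\|^p$. Also $M(\theta x)=M(x)$, and $M(sx)=s^pM(x)$ for $s>0$. For a nonzero finite measure $M$ put $[M]=M/|M|$.

\begin{definition}
Let $\Xn=(X_t\one_{[1,n]}(t),\,t\in\bbZ)$. The empirical spectral process is $L_n=[M(\Xn)]$. If $\Xn=0$ we set $L_n=[M(\psi)]$.
\end{definition}

Thus $L_n$ is the law of the rescaled sample seen from a time $t$ chosen with probability proportional to $|X_t|^p$. It is an empirical analogue of the spectral tail process of \cite{BS}. It takes values in
\[
\bbS=\Big\{Q\text{ a probability measure on }\R^{\bbZ}:\ \int|y_h|^p\,Q(\ud y)\le1\text{ for all }h\in\bbZ\Big\}.
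\]
This set is convex, tight and weakly closed, hence compact.

Let $g:\R^{m+1}\to\R$ be continuous, with $g(su)=s^pg(u)$ for $s>0$. The function
\[
G(y)=\sum_{j=0}^m\frac{g(y_{-j},\dots,y_{m-j})}{1\vee(|y_{-j}|^p+\dots+|y_{m-j}|^p)}
\]
is bounded and continuous. Interchanging the sums over $t$ and $j$ gives, for $x\ne0$,
\begin{equation}\label{ratio}
R_g(x):=\frac{\sum_tg(x_t,\dots,x_{t+m})}{\|x\|^p}=\int G\,\ud[M(x)].
\end{equation}
In particular $\hat\rho_n(h)=\int G\,\ud L_n$ when $p=2$ and $g(u)=u_0u_h$.

Choose continuous functions $G_l:\R^{\bbZ}\to[-1,1]$, $l\geq1$, that determine weak convergence, such that $G_1\equiv1$ and each $G_l$ depends on finitely many coordinates. For a signed measure put $\|M\|_*=\sum_l2^{-l}|\int G_l\,\ud M|$. Then $d(Q,Q')=\|Q-Q'\|_*$ metrizes $\bbS$. For nonzero finite measures $M,M'$ we have $\big||M|-|M'|\big|\le2\|M-M'\|_*$, and hence
\begin{equation}\label{normalize}
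d([M],[M'])\le3\|M-M'\|_*/|M|.
\end{equation}

The next lemma says that $M$ is stable under small perturbations and nearly additive over distant pieces. Part (i) rests on the inequality used by Brezis and Lieb \cite{BL}. Describing an object by several pieces, each modulo shifts, is in the spirit of \cite{MV}.

\begin{lemma}\label{lem:M}
For every $\vep>0$ there are $C<\infty$ and an integer $L\geq 1$ such that the following hold for sequences in $\ell^p$.
\begin{itemize}
\item[(i)] $\|M(x+y)-M(x)\|_*\le\vep\|x\|^p+C\|y\|^p$.
\item[(ii)] For any $k$, if the supports of $x^1,\dots,x^k$ are at mutual distance greater than $L$, then $\|M(\sum_jx^j)-\sum_jM(x^j)\|_*\le\vep\sum_j\|x^j\|^p$.
\item[(iii)] If $T$ is the set of times within distance $L$ of the support of $y$, then
\[
\|M(x+y)-M(x)-M(y)\|_*\le\vep(\|x\|^p+\|y\|^p)+C\|x\one_T\|^p.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $g_l(x)=|x_0|^pG_l(x/|x_0|)$, with $g_l(x)=0$ if $x_0=0$. This function is continuous and $p$-homogeneous, $|g_l(x)|\le|x_0|^p$, and
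\begin{equation}\label{gl}
\int G_l\,\ud M(x)=\sum_tg_l(\theta^tx).
\end{equation}
The terms $l>l_0$ of $\|\cdot\|_*$ contribute at most $2^{-l_0}(2^p+1)(\|x\|^p+\|y\|^p)$ in (i), and at most $2^{1-l_0}\sum_j\|x^j\|^p$ in (ii). Take $l_0$ large. Then take $L$ such that $g_1,\dots,g_{l_0}$ depend only on the coordinates in $[-L,L]$. In (ii) the terms $l\le l_0$ vanish, which proves (ii).

For $l\le l_0$ and $\vep'>0$ there is $C$ such that
\[
|g_l(u+v)-g_l(u)|\le\vep'\|u\|^p+C\|v\|^p,\qquad u,v\in\R^{2L+1}.
\]
Indeed, by homogeneity and uniform continuity on compact sets, the first term suffices when $\|v\|/\|u\|$ is small enough, and the second suffices otherwise. Summing over $t$ in \eqref{gl} gives (i).

For (iii), let $x'=x-x\one_T$. Compare $M(x+y)$ with $M(x'+y)$ and $M(x)$ with $M(x')$ by (i), apply (ii) to $x'$ and $y$, and rename $\vep$.
\end{proof}

\section{Main results}

\subsection{Assumptions and construction of the limit measures}

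Write $\bar F(x)=P[|Z_0|>x]$, and put $\psi_j=0$ for $j<0$. We assume from now on:
\begin{itemize}
\item[(A1)] $\bar F$ is regularly varying with index $-\alpha<0$, and $P[\pm Z_0>x]/\bar F(x)\to w_\pm$. Either $w_+w_->0$, or $Z_0$ is bounded below.
\item[(A2)] $\psi_0\ne0$, and $\psi_j=O(j^{-\beta})$ for every $\beta>0$.
\item[(A3)] $p\ne\alpha$.
\end{itemize}
Let $D=\R\setminus\{0\}$ in the first case of (A1) and $D=(0,\infty)$ in the second. Let $\nu$ be the measure on $D$ with $\nu\{z:\pm z>x\}=w_\pm x^{-\alpha}$ for $x>0$.

If $p<\alpha$, put $b_n=n^{1/p}$. If $p>\alpha$, choose $b_n$ with $n\bar F(b_n)\to1$. In both cases
\[
q_n:=\bar F(b_n)=n^{-\kappa+o(1)},\qquad\kappa:=\max(1,\alpha/p).
\]

The typical part of the sample is described by the \emph{background} $B$. It lies in a cone $\cB$ of nonzero finite measures.
\begin{itemize}
\item If $p<\alpha$, then $B$ is the nonrandom measure $B(\cdot)=E\big[|X_0|^p;\ \mathbf X/|X_0|\in\cdot\,\big]$, where $\mathbf X=(X_t,t\in\bbZ)$, and $\cB=\{sB:s>0\}$.
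\item If $p>\alpha$, then $B=W_+M(\psi)+W_-M(-\psi)$, where $W_+,W_-$ are independent and
\[
Ee^{-\lambda W_\pm}=\exp\{-w_\pm\Gamma(1-\alpha/p)\lambda^{\alpha/p}\}.
\]
The cone $\cB$ consists of all nonempty finite sums of measures $M(z\psi)$, $z\in D$.
\end{itemize}
In both cases $|B|$ has finite negative moments of all orders.

The atypical part is described by a pattern.

\begin{definition}
A pattern $\Pi=(I_-,I_+;I_1,\dots,I_c)$, $c\ge0$, is a list of finite subsets of $\bbZ$, called blocks. The end blocks $I_-$ and $I_+$ may be empty, and $I_+\subset(-\infty,0]$. The interior blocks $I_1,\dots,I_c$ have minimum $0$. If $p>\alpha$, each interior block has at least two elements.

If the blocks have $k$ elements in total, then $\Pi$ has type $(k,c)$ and cost $\kappa k-c$. It has width at most $R$ if all its blocks lie in $[-R,R]$.
\end{definition}

An interior block of size $s$ costs $\kappa s-1>0$, and an end block of size $s$ costs $\kappa s$. A pattern costs at least $(\kappa-1)k$ if $p<\alpha$ and at least $k/2$ if $p>\alpha$. Hence only finitely many types have cost below a given bound.

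Let $\psi^{(i)}=(\psi_{t-i},t\in\bbZ)$ be the response to a unit innovation at time $i$. Attach amplitudes $z\in D^k$ to the $k$ elements of $\Pi$. Put $y^j=\sum_{i\in I_j}z_{j,i}\psi^{(i)}$ for $j\in\{-,+,1,\dots,c\}$, and
\[
M_\Pi(z)=M(y^-\one_{[1,\infty)})+M(y^+\one_{(-\infty,0]})+\sum_{j=1}^cM(y^j).
\]
For each type define a compact subset of $\bbS$ and a measure on $\bbS$ by
\begin{align}
\bbC_{k,c}&=\text{closure of }\{[B'+M_\Pi(z)]:\ B'\in\cB,\ \Pi\text{ of type }(k,c),\ z\in D^k\},\label{cone}\\
\mu_{k,c}(\cdot)&=\frac1{c!}\sum_{\Pi\text{ of type }(k,c)}\ \int_{D^k}P\big[[B+M_\Pi(z)]\in\cdot\,\big]\,\nu^k(\ud z).\label{mu}
\end{align}
The empty pattern has type $(0,0)$, and $\mu_{0,0}$ is the law of $[B]$.

A \emph{placement} of $\Pi$ is a choice of integers $1\le t_1<\dots<t_c\le n$ for which the sets
\[
I_-,\qquad n+I_+,\qquad t_1+I_1,\ \dots,\ t_c+I_c
\]
are disjoint. The elements of their union $S$ are the \emph{sites} of the placement. The placement is \emph{spread} if consecutive terms of $0,t_1,\dots,t_c,n$ differ by at least $\sqrt n$. For a fixed pattern there are $(1+o(1))n^c/c!$ spread placements and $o(n^c)$ others. We also write
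\[
\psi^{(i,m)}=\psi^{(i)}\one_{[i,i+m)},\qquad\tau_m=\sum_{j\ge m}|\psi_j|^p,\qquad Y_H(z)=\sum_{i\in H}z_i\psi^{(i)}\one_{[1,n]}.
\]
By (A2), $\tau_m$ decays faster than every power. The definitions have two consequences.
\begin{itemize}
\item[(C1)] For fixed $\Pi$, $\|M(Y_S(z))-M_\Pi(z)\|_*\to0$ as $n\to\infty$, uniformly over spread placements and bounded $z\in\R^k$.
\item[(C2)] $\mu_{k,c}$ is concentrated on $\bbC_{k,c}$, and it gives positive mass to every open set that meets $\bbC_{k,c}$.
\end{itemize}
For (C1), replace each $\psi^{(i)}$ by $\psi^{(i,m)}$. By Lemma \ref{lem:M}(i), the error is uniformly small for large $m$. For fixed $m$ the blocks separate as $n\to\infty$, and Lemma \ref{lem:M}(ii) applies.

For (C2), note that $(B',z)\mapsto[B'+M_\Pi(z)]$ is continuous and that $\nu^k$ has full support in $D^k$. If $p>\alpha$, the law of $B$ has full support in $\cB$. If $p<\alpha$, use $[sB+M_\Pi(z)]=[B+M_\Pi(s^{-1/p}z)]$.

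\subsection{Large deviations of all orders for the MA($\infty$) process}

For a Borel set $A\subset\bbS$, let $r(A)$ be the least cost of a type with $\bbC_{k,c}\cap\bar A\ne\emptyset$. Let $T(A)$ be the finite set of such types with cost $r(A)$. If there is no such type, put $r(A)=\infty$.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $A\subset\bbS$ be a Borel set. If $r(A)=\infty$, then $P[L_n\in A]=O(n^{-N})$ for every $N$. Otherwise put $v_n=\sum_{(k,c)\in T(A)}n^cq_n^k$. Then $\mu_{k,c}(\bar A)<\infty$ for all $(k,c)\in T(A)$, and
\begin{align*}
P[L_n\in A]&\le\sum_{(k,c)\in T(A)}n^cq_n^k\,\mu_{k,c}(\bar A)+o(v_n),\\
P[L_n\in A]&\ge\sum_{(k,c)\in T(A)}n^cq_n^k\,\mu_{k,c}(A^\circ)-o(v_n).
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:ldp}
Under \textup{(A1)--(A3)}, $(L_n)$ satisfies the large deviation principle on $\bbS$ with speed $\log n$ and good rate function
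\[
\mathcal I(Q)=\min\{\kappa k-c:\ Q\in\bbC_{k,c}\},\qquad\min\emptyset=\infty.
\]
\end{theorem}

\begin{remark}
(i) Theorem \ref{thm:main} contains a nested sequence of hidden limits. Let $\bbC_{<r}$ be the union of the $\bbC_{k,c}$ of cost less than $r$. If $p>\alpha$, then for every integer $r\ge1$,
\[
n^rP[L_n\in\cdot\,]\to\sum_{k-c=r}\mu_{k,c}\quad\text{in }\bbM(\bbS\setminus\bbC_{<r}).
\]
If $p<\alpha$ and $(k,c)$ is the only type of cost $r$, then $P[L_n\in\cdot\,]/(n^cq_n^k)\to\mu_{k,c}$ in $\bbM(\bbS\setminus\bbC_{<r})$. When $p<\alpha$ and several types have the same cost, the slowly varying part of $\bar F$ decides their relative weight.

(ii) If $p>\alpha$, the sets $\bbC_{k,c}$ depend only on $\psi$, $p$ and $D$, and the costs are integers. The rate function is then the same for all $\alpha\in(0,p)$.

(iii) A rate function that counts large jumps appears for L\'evy processes in the weak large deviation principle of \cite{RBZ}. Here each interior block also earns one unit back, because it can be placed in about $n$ ways.
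\end{remark}

We prepare the proof with four lemmas. The first reduces the sample to a background and boundedly many innovations. The second extracts a pattern from those innovations. The last two control the infinite sum in \eqref{mu} and its counterpart for finite $n$.

Given an integer $K$, we define a scale $\sigma_n=c_02^{-J_n}b_n$. If $p<\alpha$, let $J_n=0$ and $c_0=|B|^{1/p}$. If $p>\alpha$, let $c_0=\|\psi\|$, and let $J_n$ be the least $j\ge0$ such that more than $K$ of $|Z_1|,\dots,|Z_n|$ exceed $2^{-j}b_n$.

\begin{lemma}\label{lem:decomp}
There are constants $u_n\to\infty$ and integers $\ell=\ell_n=o(n)$ with the following property. For every $N$ there is $K$ such that, for every $\delta>0$ and outside an event of probability $O(n^{-N})$, there exist $B'\in\cB$ and $H\subset(-\infty,n]$ with $|H|\le K$ and
\begin{itemize}
\item[(a)] $\|M(\Xn)-B'-M(Y)\|_*\le\delta\,|B'+M(Y)|$, where $Y=Y_H(Z)$;
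\item[(b)] $|B'|\ge\sigma_n^p$ and $2^{-J_n}b_n\ge u_n$;
\item[(c)] $Z_i\in D$ and $|Z_i|^p\tau_\ell\le1$ for all $i\in H$.
\end{itemize}
Moreover, $b_n^{-p}M(\Xn)$ converges in distribution to $B$.
\end{lemma}

\begin{proof}
Put $u_n=b_nn^{-\gamma}$ and $\ell=\lceil n^\eta\rceil$, where
\[
\gamma=\frac{\kappa-1}{2\alpha},\quad\eta=\frac{\gamma p}2\quad\text{if }p<\alpha;\qquad\qquad\gamma=\frac1{4\alpha},\quad\eta=\frac14\quad\text{if }p>\alpha.
\]
Call $i\in(-\ell,n]$ \emph{large} if $|Z_i|>u_n$. By (A1), once $n$ is big enough, $Z_i\in D$ at every large site. Call an event \emph{negligible} if its probability decays faster than every power of $n$. Write
\begin{equation}\label{split}
\Xn=U+V+\sum_{i\text{ large}}Z_i\psi^{(i,\ell)}\one_{[1,n]}.
\end{equation}
Here $U$ and $V$ vanish outside $[1,n]$, and on $[1,n]$ they equal
\[
\tilde U_t=\sum_{j\ge\ell}\psi_jZ_{t-j},\qquad\tilde V_t=\sum_{j<\ell}\psi_jZ_{t-j}\one\{|Z_{t-j}|\le u_n\}.
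\]
For $0<s<\alpha\wedge1$, Markov's inequality gives
\begin{gather*}
P[\|U\|>1]\le n^{1+s/p}E|Z_0|^s\sum_{j\ge\ell}|\psi_j|^s,\\
P\Big[\max_{-\ell<i\le n}|Z_i|^p\tau_\ell>1\Big]\le2nE|Z_0|^s\tau_\ell^{s/p}.
\end{gather*}
Both events are negligible by (A2), and we discard them. The set $H$ will consist of large sites, so (c) holds. Put $Y'=\sum_{i\in H}Z_i\psi^{(i,\ell)}\one_{[1,n]}$. If $|H|\le K$, then
\begin{equation}\label{YY}
\|Y-Y'\|^p\le K^{p+1}.
\end{equation}

\emph{Case $p<\alpha$.} Let $H$ be the set of all large sites and let $B'=nB$. Then (b) holds. Since $2n\bar F(u_n)=n^{-(\kappa-1)/2+o(1)}$, we have $P[H\ne\emptyset]\to0$. For $K$ large enough,
\[
P[|H|>K]\le(2n\bar F(u_n))^{K+1}=O(n^{-N}).
\]

Fix $l$ and consider the stationary sequence $\xi_t=g_l(\theta^t\tilde V)$, with $g_l$ as in \eqref{gl}. We have $|\xi_t|\le Cu_n^p$. Since $|\tilde V_0|\le\sum_j|\psi_jZ_{-j}|\in L^p$, we also have $E|\xi_t|\le C$ and, by dominated convergence, $E\xi_t\to\int G_l\,\ud B$. For large $n$, the $\xi_t$ in one residue class modulo $2\ell$ are independent. Bernstein's inequality in each class gives, for $\vep>0$,
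\[
P\Big[\Big|\sum_{t=1}^n(\xi_t-E\xi_t)\Big|>\vep n\Big]\le4\ell\exp\Big\{-\frac{n}{C_\vep\,\ell u_n^p}\Big\}.
\]
This is negligible, because $n/(\ell u_n^p)\sim n^{\gamma p/2}$. Replacing $\tilde V$ by $V$ changes $\sum_{t=1}^n\xi_t$ by $O(u_n^p)=o(n)$. The case $l=1$ controls the total mass, and hence the tail of the series defining $\|\cdot\|_*$. Thus $\|M(V)-nB\|_*\le\vep n$ outside a negligible event, for every $\vep>0$.

The support of $Y'$ lies in $K$ intervals of length $\ell$. So in Lemma \ref{lem:M}(iii), applied to $V$ and $Y'$, we have $\|V\one_T\|^p=O(\ell u_n^p)=o(n)$. Lemma \ref{lem:M}(i) removes $U$ and, by \eqref{YY}, replaces $Y'$ by $Y$. This proves (a). Since $P[H\neq\emptyset]\to0$, it also proves $M(\Xn)/n\to B$ in probability.

\emph{Case $p>\alpha$.} Call a large site \emph{isolated} if it lies in $[1,n-\ell]$ and no other large site is within distance $2\ell$. Let $H$ be the set of the other large sites, and let
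\[
B'=\sum_{i\text{ isolated}}M(Z_i\psi).
\]
Take $K=6K_1$ and suppose $|H|>K$. Then either $3K_1$ large sites lie in $(-\ell,0]\cup(n-\ell,n]$, or at least $3K_1$ large sites have another large site within distance $2\ell$. In the second case there are $K_1$ disjoint pairs of large sites at distance at most $2\ell$. Indeed, a maximal chain of $j\ge2$ large sites with gaps at most $2\ell$ contains $\lfloor j/2\rfloor\ge j/3$ such pairs. Therefore
\[
P[|H|>K]\le(2\ell\bar F(u_n))^{3K_1}+(4n\ell\bar F(u_n)^2)^{K_1}.
\]
As $\bar F(u_n)=n^{-3/4+o(1)}$, both bases are at most $n^{-1/4+o(1)}$. So the bound is $O(n^{-N})$ for large $K_1$. In the same way, $P[H\ne\emptyset]\to0$.

Put $\chi=\gamma(p-\alpha)/4$. By Young's inequality if $p\geq1$, and by subadditivity if $p<1$,
\[
\|V\|^p\le C\Sigma,\qquad\Sigma:=\sum_{-\ell<i\le n}|Z_i|^p\one\{|Z_i|\le u_n\}.
\]
The variable $\Sigma/u_n^p$ is a sum of independent $[0,1]$-valued terms. By Karamata's theorem its mean is $O(n\bar F(u_n))=n^{\alpha\gamma+o(1)}$. Chernoff's bound shows that, outside a negligible event,
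\[
\Sigma\le u_n^pn^{\alpha\gamma+2\chi}=b_n^pn^{-2\chi}.
\]
The number of $i\in[1,n]$ with $|Z_i|>b_nn^{-\chi/p}$ is binomial with mean $n^{\alpha\chi/p+o(1)}$. Hence $2^{-J_n}\ge n^{-\chi/p}/2$ outside a negligible event. Since $\chi/p<\gamma$, this gives $2^{-J_n}b_n\ge u_n$ for large $n$. It also gives $\|U+V\|^p=o(\sigma_n^p)$, uniformly on the remaining event.

If $|H|\le K$, at least one site with $|Z_i|>2^{-J_n}b_n$ is isolated. So $B'\in\cB$ and (b) holds. The sequences $Z_i\psi^{(i,\ell)}$, for $i$ isolated, are supported in $[1,n]$. Their supports are at distance greater than $\ell$ from one another and from the support of $Y'$. Also $M(\pm\psi^{(0,\ell)})\to M(\pm\psi)$. Now (a) follows from \eqref{split}, \eqref{YY} and Lemma \ref{lem:M}(i),(ii).

Finally, when $H=\emptyset$ we have $b_n^{-p}B'=S_+M(\psi)+S_-M(-\psi)$, where $S_\pm$ differs from $b_n^{-p}\sum_{i=1}^n(Z_i^\pm)^p$ by at most $b_n^{-p}\Sigma$. These two sums converge jointly in distribution to $(W_+,W_-)$. This is the classical stable limit theorem; it follows from Karamata's Tauberian theorem and $Z_i^+Z_i^-=0$. Together with (a), it proves the last assertion.
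\end{proof}

The next lemma is deterministic. Each innovation gets a range, beyond which its response is small compared with the background. For $\vep>0$ let
\[
m(u)=\min\{m\ge0:\ |u|^p\tau_m\le\vep\}.
\]
Given $\sigma>0$, an integer $L$, a finite set $H\subset(-\infty,n]$ and $z\in D^H$, put $m_i=m(z_i/\sigma)$ and form blocks as follows.
\begin{enumerate}
\item Discard every $i$ for which $E_i=[i,i+m_i)\cap[1,n]$ is empty.
\item Join two remaining sites $i,j$ if $E_i$ and $E_j$ are at distance at most $L$.
\item The left block is the union of the connected components that contain a site $i\le0$. The right block is the union of those that contain a site with $i+m_i>n+1$. The other components are interior blocks.
\item If $p>\alpha$, discard the interior blocks with one element.
\end{enumerate}
Every retained site has $m_i\ge1$. Let $m^*$ be the largest $m_i$ over the retained sites, with $m^*=0$ if there are none.

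\begin{lemma}\label{lem:extract}
For all $K$ and $\delta>0$ there are $\vep$ and $L$ with the following property. Suppose that $|H|\le K$, that $2K(m_i+L)<n$ for all $i\in H$, and that $B'\in\cB$ satisfies $|B'|\ge\sigma^p$. Then the retained blocks form a placement of a pattern of width at most $K(m^*+L)$. If $(k,c)$ is its type, then
\[
d\big([B'+M(Y_H(z))],\bbC_{k,c}\big)\le\delta .
\]
\end{lemma}

\begin{proof}
Joined sites $i,j$ satisfy $|i-j|<\max(m_i,m_j)+L$. A retained site $i\le0$ satisfies $i>-m_i$. A site with $i+m_i>n+1$ lies within $m_i$ of $n$. These facts give the bound on the width, and they show that the left and right blocks are disjoint.

Let $Y^\circ=\sum_{i\in H}z_i\psi^{(i,m_i)}\one_{[1,n]}$. Then $\|Y_H(z)-Y^\circ\|^p\le K^{p+1}\vep\sigma^p$. The sites discarded in step 1 contribute nothing to $Y^\circ$. So $Y^\circ$ is a sum of at most $K$ pieces, one for each nonempty block of step 3, with supports at mutual distance greater than $L$.

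The factor $\one_{[1,n]}$ can be omitted in an interior piece. It can be replaced by $\one_{[1,\infty)}$ in the left piece and by $\one_{(-\infty,n]}$ in the right piece. After these replacements, change each $\psi^{(i,m_i)}$ back to $\psi^{(i)}$. This alters each piece by a sequence with $\|\cdot\|^p\le K^{p+1}\vep\sigma^p$.

Let $M'$ be the sum of $M$ over the resulting pieces. It equals $M_\Pi(z)$ for the extracted pattern $\Pi$, plus a term $M(z_i\psi)$ for each site discarded in step 4. Those terms can be absorbed into $B'$, so $[B'+M']\in\bbC_{k,c}$.

Apply Lemma \ref{lem:M} with a number $\vep_1$, and let $C$ and $L$ be its constants. By parts (i) and (ii), both $M(Y_H(z))$ and $M'$ are within
\[
2\vep_1\|Y^\circ\|^p+CK^{p+2}\vep\sigma^p\le(2\vep_1+CK^{p+2}\vep)\,|B'+M(Y^\circ)|
\]
of $M(Y^\circ)$. Choose first $\vep_1$ and then $\vep$ small, and use \eqref{normalize}.
\end{proof}

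\begin{lemma}\label{lem:finite}
If $(k,c)\in T(A)$, then $\mu_{k,c}(\bar A)<\infty$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. By compactness there is $\delta>0$ such that $\bar A$ is at distance greater than $2\delta$ from $\bbC_{<r(A)}$. Take $\vep$ and $L$ from Lemma \ref{lem:extract} with $K=k$.

Suppose that $\Pi$ has type $(k,c)$ and $[B'+M_\Pi(z)]\in\bar A$. Take a spread placement of $\Pi$ with $n$ very large, and apply Lemma \ref{lem:extract} to its sites with $\sigma=|B'|^{1/p}$. By (C1) and the choice of $\delta$, the extracted pattern costs at least $r(A)$, which is the cost of $\Pi$.

For large $n$ the extraction acts on each block of $\Pi$ separately, and interior blocks of $\Pi$ contribute nothing to the end blocks. Suppose that a block of size $s$ leaves $s'\le s$ sites and $c'$ interior blocks. These cost $\kappa s'-c'$. If the original block is interior, this is less than $\kappa s-1$ unless $s'=s$ and $c'=1$. If it is an end block, this is less than $\kappa s$ unless $s'=s$ and $c'=0$. So no block is changed, and the extracted pattern is $\Pi$. In particular, all $m(z_i/\sigma)\ge1$, and $\Pi$ has width at most $k(m^*+L)$.

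There are at most $CR^k$ patterns of type $(k,c)$ and width at most $R$, for $R\ge1$. Also $m^*\le\prod_im(z_i/\sigma)$ when all factors are at least $1$. By the homogeneity of $\nu$,
\[
\mu_{k,c}(\bar A)\le C\,E|B|^{-k\alpha/p}\Big(\int m(u)^k\,\nu(\ud u)\Big)^k.
\]
For $j\ge1$ we have $\nu\{u:m(u)\ge j\}=(\tau_{j-1}/\vep)^{\alpha/p}$, so the integral is finite by (A2).
\end{proof}

For $r(A)<\infty$ and $R\ge1$, let $\mathcal N_{n,R}$ be the number of pairs consisting of a pattern and a spread placement of it, such that the pattern has type in $T(A)$ and width at most $R$, and $|Z_i|>b_n/R$ at every site.

\begin{lemma}\label{lem:tight}
If $r(A)=\infty$, then $P[L_n\in A]=O(n^{-N})$ for every $N$. If $r(A)<\infty$, then
\[
\lim_{R\to\infty}\limsup_{n\to\infty}v_n^{-1}P[L_n\in A,\ \mathcal N_{n,R}=0]=0.
\]
\end{lemma}

\begin{proof}
If $r(A)=0$, the empty pattern is counted and $\mathcal N_{n,R}=1$. So assume $r(A)>0$. Fix $N$, with $N>r(A)$ if $r(A)$ is finite, and take $K$ from Lemma \ref{lem:decomp}. Choose $\delta<1/2$ such that every $\bbC_{k,c}$ with $k\le K$ that misses $\bar A$ is at distance greater than $4\delta$ from $\bar A$. Take $\vep$ and $L$ from Lemma \ref{lem:extract}.

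Suppose that (a)--(c) of Lemma \ref{lem:decomp} hold and that $L_n\in A$. For large $n$ we have $\vep\sigma_n^p\ge1$, so $m(Z_i/\sigma_n)\le\ell$ on $H$. Thus Lemma \ref{lem:extract} applies with $\sigma=\sigma_n$. By \eqref{normalize}, $L_n$ is within $4\delta$ of $\bbC_{k,c}$, where $(k,c)$ is the extracted type. Hence $\bbC_{k,c}$ meets $\bar A$. This is impossible if $r(A)=\infty$, which proves the first assertion. Otherwise $1\le k\le K$, and the type belongs to $T(A)$ or costs more than $r(A)$.

We bound the probability that this happens with a given type, with $J_n=j$ and with $m^*=m$. Only $j$ with $2^{-j}b_n\ge u_n$ occur. For such $j$ put $\sigma=c_02^{-j}b_n$. Potter's bounds give, uniformly in $j$ and $m\ge1$ for large $n$,
\begin{equation}\label{potter}
P[m(Z_0/\sigma)\ge m]=P[|Z_0|^p\tau_{m-1}>\vep\sigma^p]\le C\,2^{2\alpha j}\,\tau_{m-1}^{\alpha/(2p)}\,q_n .
\end{equation}
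There are at most $Cn^cm^k$ choices of a pattern of width at most $K(m+L)$ and a placement. All $k$ sites must have range at least $1$, and one of them must have range at least $m$.

If $j\ge1$, then $p>\alpha$, and at most $K$ of the other innovations in $[1,n]$ exceed $2^{1-j}b_n$ in absolute value. Their number $\Lambda$ is binomial and independent of the $k$ chosen innovations. By Potter's bounds, $E\Lambda\ge2^{j\alpha/2}/C$. Also
\[
P[\Lambda\le K]\le2^KE2^{-\Lambda}\le2^Ke^{-E\Lambda/2}.
\]
Together with \eqref{potter}, this bounds the probability in question by
\begin{equation}\label{summable}
C\,n^cq_n^k\cdot2^{2\alpha Kj}e^{-2^{j\alpha/2}/C}\cdot m^K\tau_{m-1}^{\alpha/(2p)}.
\end{equation}
The same bound holds for $j=0$.

The bound \eqref{summable} is summable over $j$ and $m$. So the types of cost greater than $r(A)$ contribute $o(v_n)$. The types in $T(A)$ with $j+m>R_0$ contribute at most $\epsilon(R_0)v_n$, where $\epsilon(R_0)\to0$ as $R_0\to\infty$.

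If $j+m\le R_0$, the width is at most $K(R_0+L)$, and every site satisfies
\[
|Z_i|>c_02^{-R_0}(\vep/\tau_0)^{1/p}b_n.
\]
There are $o(n^c)$ such placements that are not spread, and they contribute $o(v_n)$. A spread one forces $\mathcal N_{n,R}\ge1$ once $R$ is large in terms of $R_0$. Since $n^{-N}=o(v_n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:finite} and \ref{lem:tight}, only the two inequalities remain. Fix $R$. Write $\mathcal N=\mathcal N_{n,R}$ and $\bar q=\bar F(b_n/R)\sim R^\alpha q_n$. Since $0\le\mathcal N-\one\{\mathcal N\ge1\}\le\mathcal N(\mathcal N-1)$,
\begin{equation}\label{bonf}
\big|P[L_n\in A]-E[\mathcal N;L_n\in A]\big|\le P[L_n\in A,\ \mathcal N=0]+E\,\mathcal N(\mathcal N-1).
\end{equation}

We first show that the last term is $o(v_n)$. For large $n$, a spread placement of a pattern of width at most $R$ is determined, together with its pattern, by its set of sites $S$. Summing over these sets,
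\[
E\,\mathcal N(\mathcal N-1)=\sum_{S\ne S'}\bar q^{\,|S\cup S'|}\le2\sum_S\bar q^{\,|S|}\sum_{S'\not\subset S}\bar q^{\,|S'\setminus S|}.
\]
Here $\sum_S\bar q^{\,|S|}=O(v_n)$. For the inner sum, fix one of the finitely many patterns for $S'$, and sum over the position of each block. An interior block $I$ placed disjointly from $S$ contributes a factor at most $n\bar q^{\,|I|}=o(1)$, since its cost is positive. An end block, or an interior block meeting $S$, has $O(1)$ positions. It contributes $O(1)$, and only $O(\bar q)$ if it is not contained in $S$. At least one block is not contained in $S$. So the inner sum is $o(1)$, uniformly in $S$.

Next we evaluate $E[\mathcal N;L_n\in A]$. Fix a pattern $\Pi$ of type $(k,c)$ and any sequence of spread placements $S=S_n$. Let $\zeta$ be independent of $B$, with i.i.d.\ coordinates of law $R^{-\alpha}\nu(\,\cdot\cap\{|z|>1/R\})$. We claim that, conditionally on $|Z_i|>b_n/R$ for all $i\in S$,
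\begin{equation}\label{palm}
L_n\Rightarrow[B+M_\Pi(\zeta)].
\end{equation}

To see this, let $Z_i'$, $i\in S$, be i.i.d.\ with the conditional law and independent of $(Z_i)$. Put $z_i=(Z_i'-Z_i)/b_n$ and $x=\Xn/b_n$. The conditioned sample, divided by $b_n$, has the law of $x+Y_S(z)$. By (A1), independence and Lemma \ref{lem:decomp}, $(M(x),z)\Rightarrow(B,\zeta)$. In particular, $\|x\|$ and $z$ are tight.

Replacing $\psi^{(i)}$ by $\psi^{(i,m)}$ alters $Y_S(z)$ by a sequence with $\|\cdot\|^p\le k^p\tau_m\sum_i|z_i|^p$. After this replacement, the set $T$ in Lemma \ref{lem:M}(iii) lies in a nonrandom set of bounded cardinality. So $\|x\one_T\|\to0$ in probability, by stationarity. Letting $n\to\infty$ and then $m\to\infty$, parts (i) and (iii) of that lemma give
\[
\|M(x+Y_S(z))-M(x)-M(Y_S(z))\|_*\stackrel{P}{\longrightarrow}0 .
\]
Now (C1) and the continuity of $M_\Pi$ prove \eqref{palm}.

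Since the sequence of placements was arbitrary, the portmanteau bounds from \eqref{palm} hold uniformly over spread placements. There are $(1+o(1))n^c/c!$ of them. Each conditioning event has probability $\bar q^{\,k}\sim R^{k\alpha}q_n^k$. Let $\mu_{k,c}^R$ be defined by \eqref{mu}, with the sum restricted to width at most $R$ and the integral restricted to $\min_i|z_i|>1/R$. We obtain
\[
\sum_{T(A)}n^cq_n^k\mu^R_{k,c}(A^\circ)-o(v_n)\le E[\mathcal N;L_n\in A]\le\sum_{T(A)}n^cq_n^k\mu^R_{k,c}(\bar A)+o(v_n).
\]
As $R\to\infty$, $\mu_{k,c}^R$ increases to $\mu_{k,c}$, which is finite on $\bar A$. The theorem follows from \eqref{bonf} and Lemma \ref{lem:tight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
The level sets of $\mathcal I$ are finite unions of compact sets. For closed $A$ we have $r(A)=\inf_A\mathcal I$, and $v_n=n^{-r(A)+o(1)}$ if $r(A)<\infty$. So Theorem \ref{thm:main} gives the upper bound.

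For the lower bound, let $O$ be open and let $Q\in O$ have $\mathcal I(Q)=r<\infty$. Choose an open ball $A\subset O$ around $Q$ so small that, among the $\bbC_{k,c}$ of cost at most $r$, the set $\bar A$ meets only those containing $Q$. Then $r(A)=r$. By (C2), $\mu_{k,c}(A)>0$ for every $(k,c)\in T(A)$. Hence $P[L_n\in O]\ge n^{-r+o(1)}$.
\end{proof}

\subsection{Large deviations of ratio statistics}

For the tail of a single statistic \eqref{ratio}, a cheapest pattern has only one block. Let $g$ and $G$ be as in \eqref{ratio}. For $k\ge1$ consider all sequences $y=\sum_{i\in I}z_i\psi^{(i)}$ with $|I|=k$ and $z\in D^I$.
\begin{itemize}
\item Let $a_k$ be the supremum of $R_g(y)$.
\item Let $a_k'$ be the supremum of $R_g$ over the nonzero sequences $y\one_{[1,\infty)}$ and, for $I\subset(-\infty,0]$, the sequences $y\one_{(-\infty,0]}$.
\end{itemize}
Put $x_0=\sup_{B'\in\cB}\int G\,\ud[B']$. If $p<\alpha$, stationarity gives $x_0=Eg(X_0,\dots,X_m)/E|X_0|^p$. If $p>\alpha$, then $x_0=a_1$.

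\begin{theorem}\label{thm:ratio}
Assume \textup{(A1)--(A3)} and let $x>x_0$. Put
\[
k=\min\{j:a_j\ge x\},\qquad k'=\min\{j:a_j'\ge x\},\qquad r=\min(\kappa k-1,\kappa k').
\]
If $r=\infty$, then $P[R_g(\Xn)>x]=O(n^{-N})$ for every $N$. Otherwise
\[
P[R_g(\Xn)>x]=(C+o(1))\,nq_n^k+(C'+o(1))\,q_n^{k'},
\]
where the first term is present only if $\kappa k-1=r$ and the second only if $\kappa k'=r$. The constants are $C=\mu_{k,1}(A)$ and $C'=\mu_{k',0}(A)$, with $A=\{Q:\int G\,\ud Q>x\}$. They are finite when present. Moreover, $C>0$ if $a_k>x$, and $C'>0$ if $a'_{k'}>x$.
\end{theorem}

\begin{proof}
The value of $\int G\,\ud Q$ at $Q=[B'+M_\Pi(z)]$ is a convex combination of its value at $[B']$ and the values of $R_g$ at the sequences attached to the blocks. A given type allows only finitely many block sizes. So if its set \eqref{cone} meets $\bar A$, the type contains a pattern with an interior block of size at least $k$ or an end block of size at least $k'$. Every nonempty block has positive cost. Hence the type costs at least $r$, and equality is possible only for $(k,1)$ and $(k',0)$.

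Next, all the measures \eqref{mu} vanish on $\{Q:\int G\,\ud Q=x\}$, which contains $\partial A$. Indeed, $[B+M_\Pi(sz)]$ belongs to this set exactly when
\begin{equation}\label{null}
\int(G-x)\,\ud B+s^p\int(G-x)\,\ud M_\Pi(z)=0.
\end{equation}
The first term is nonzero, so for given $B$ and $z$ there is at most one solution $s>0$. Since $\nu$ has a density, polar coordinates show that the set of such amplitudes is null.

Theorem \ref{thm:main} now gives the formula. A type whose set misses $\bar A$ simply has constant zero. If $a_k>x$, an interior block with $R_g>x$ and a sufficiently small background give a point of $A\cap\bbC_{k,1}$. Then $C>0$ by (C2). The argument for $C'$ is the same.
\end{proof}

\subsection{Large deviations of sample autocorrelations}

In this section $p=2$ and $h\ge1$. We assume (A1), (A2) and $\alpha\ne2$, and also $EZ_0=0$ if $\alpha>2$. Thus $q_n\sim1/n$ if $\alpha<2$, and $q_n=P[|Z_0|>\sqrt n]$ if $\alpha>2$.

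For $g(u)=u_0u_h$ we have $x_0=a_1=\rho(h)$. Theorem \ref{thm:ratio}, applied to $g$ and $-g$, describes both tails of $\hat\rho_n(h)$. We first record the rate in the consistency theorem \eqref{acf}.

\begin{corollary}\label{cor:rate}
For every $x>0$ the limit
\[
C(x)=\lim_{n\to\infty}q_n^{-1}P[|\hat\rho_n(h)-\rho(h)|>x]
\]
exists and is finite. If $\alpha<2$, then $C(x)>0$ for all small $x$. If $\alpha>2$, only end blocks with one site contribute to $C(x)$, and $C(x)>0$ for $0<x<|\rho(h)|$.
\end{corollary}

\begin{proof}
For both tails $k\ge2$, so $r\ge\min(2\kappa-1,\kappa)=\kappa$. If $\alpha<2$, then $nq_n^2\sim q_n$. If $\alpha>2$, then $2\kappa-1>\kappa$. This gives the limit and identifies the contributing types.

The right block $\{0\}$ produces a sequence with one nonzero entry, whose autocorrelation is $0$. So $C(x)>0$ for $x<|\rho(h)|$.

For $\alpha<2$ it suffices to find $j\ge1$ such that $y=\psi^{(0)}+\psi^{(j)}$ has $R_g(y)\ne\rho(h)$. Let
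\[
f(\lambda)=(\cos h\lambda-\rho(h))\Big|\sum_t\psi_te^{it\lambda}\Big|^2 .
\]
This function is even, continuous and not identically zero, and $\int_{-\pi}^\pi f=0$. By Parseval's identity,
\[
\sum_ty_ty_{t+h}-\rho(h)\sum_ty_t^2=\frac1\pi\int_{-\pi}^\pi f(\lambda)\cos j\lambda\,\ud\lambda .
\]
These Fourier coefficients cannot all vanish.
\end{proof}

\begin{remark}
The end effect can make the two tails very different. Let $\psi_j=\phi^j$ with $0<\phi<1$, let $\alpha>2$, and let $h=1$. Put $s_j=\sum_{i=0}^j\phi^{2i}$ and $s_{-1}=0$. A left block with one site has autocorrelation $\phi$. The right block $\{-j\}$ has autocorrelation $\phi s_{j-1}/s_j\in[0,\phi)$. Evaluating \eqref{mu} gives, for $0<x<\phi$,
\[
P[\hat\rho_n(1)<x]\sim q_n\sum_{j\ge0}\Big(\frac{(xs_j-\phi s_{j-1})_+}{(\phi-x)EX_0^2}\Big)^{\alpha/2}.
\]
For the upper tail $a_1=a_1'=\phi$, while $R_g(\psi^{(0)}+\psi^{(1)})=(1+\phi)/2$. So for $\phi<x<(1+\phi)/2$ we have $P[\hat\rho_n(1)>x]\sim Cnq_n^2$ with $C>0$. The two decay exponents are $\alpha/2$ and $\alpha-1$.
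\end{remark}

For independent data all the steps and constants are explicit.

\begin{corollary}\label{cor:iid}
Let $X_t=Z_t$, $k\ge2$ and $\cos\frac\pi k<x<\cos\frac\pi{k+1}$. Then
\[
P[\hat\rho_n(h)>x]\sim\lambda_k\;\nu^k\Big\{z:\sum_{i=1}^{k-1}z_iz_{i+1}>x\Big(1+\sum_{i=1}^kz_i^2\Big)\Big\}\;nq_n^k,
\]
where
\[
\lambda_k=\frac{k!}{\Gamma(1+k\alpha/2)\,\Gamma(1-\alpha/2)^k}\quad\text{if }\alpha<2,\qquad\lambda_k=(EZ_0^2)^{-k\alpha/2}\quad\text{if }\alpha>2.
\]
\end{corollary}

\begin{proof}
On a finite set of sites, $2\sum_ty_ty_{t+h}$ is the adjacency form of a disjoint union of paths. A path with $j$ vertices has largest eigenvalue $2\cos\frac\pi{j+1}$, with a positive eigenvector. Hence $a_j=a_j'=\cos\frac\pi{j+1}$, and only the first term of Theorem \ref{thm:ratio} is present.

The only pattern that contributes to $\mu_{k,1}(A)$ has the single block $\{0,h,\dots,(k-1)h\}$. For this pattern the event is
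\[
\sum_iz_iz_{i+1}>x\Big(|B|+\sum_iz_i^2\Big).
\]
Scaling $z$ by $|B|^{1/2}$ gives the formula with $\lambda_k=E|B|^{-k\alpha/2}$. If $\alpha>2$, then $|B|=EZ_0^2$. If $\alpha<2$, use $E|B|^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}Ee^{-u|B|}\,\ud u$.
\end{proof}

Joint events call for Theorem \ref{thm:main} itself, and their exponents can be combinatorial. Let $\Delta(m)$ be the least size of a set $I\subset\bbZ$ with $\{1,\dots,m\}\subset I-I$. Such sets are called difference bases; see \cite{Leech}. One has $\sqrt{2m}\le\Delta(m)\le2\lceil\sqrt m\,\rceil$. The next result shows that the exponent for $m$ spurious positive correlations grows only like $\sqrt m$.

\begin{corollary}\label{cor:diff}
Let $X_t=Z_t$, $m\ge1$ and $0<x<1/\Delta(m)$. There is $C\in(0,\infty)$ such that
\[
P[\hat\rho_n(h)>x\text{ for }h=1,\dots,m]\sim C\,nq_n^{\Delta(m)}.
\]
\end{corollary}

\begin{proof}
Write $\Delta=\Delta(m)$. The event is $[L_n\in A]$ for an open set $A$. By \eqref{null}, $\partial A$ is null for all the measures \eqref{mu}. Equal amplitudes on a smallest difference basis, with a small background, give a point of $A\cap\bbC_{\Delta,1}$. So $\mu_{\Delta,1}(A)>0$ by (C2).

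Conversely, suppose that $\bbC_{k,c}$ meets $\bar A$. The background has zero autocorrelations. So for some pattern of this type, each of $1,\dots,m$ is a difference within a block. Let $k_1,\dots,k_s$ be the sizes of its nonempty blocks. Translating these blocks to share a point gives a difference basis, so $\sum_j(k_j-1)\ge\Delta-1$. Therefore
\[
\kappa k-c\ge\sum_{j=1}^s(\kappa k_j-1)\ge\kappa(\Delta-1)+s(\kappa-1)\ge\kappa\Delta-1 .
\]
Thus $r(A)=\kappa\Delta-1$. If $\alpha>2$, equality forces $(k,c)=(\Delta,1)$. If $\alpha<2$, every type in $T(A)$ has $n^cq_n^k\sim n^{1-\Delta}$. In both cases Theorem \ref{thm:main} gives the result.
\end{proof}

\begin{remark}
Three cases are left open. The first is $p=\alpha$, where an isolated large innovation has no polynomial cost but is not typical. The second concerns the exceptional levels $x=a_k$ and $x=a_{k'}'$ in Theorem \ref{thm:ratio}, where the constants may vanish. The third is slowly decaying coefficients, and in particular long memory. There an innovation at distance of order $n$ from the sample can matter at polynomial cost, so further kinds of blocks would be needed.
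\end{remark}

\begin{thebibliography}{99}

\bibitem{BW} F. Baeriswyl and O. Wintenberger, \emph{Sample-path large deviations for functionals of Poisson cluster processes}, arXiv:2504.17363.

\bibitem{BS} B. Basrak and J. Segers, \emph{Regularly varying multivariate time series}, Stochastic Process. Appl. \textbf{119} (2009), 1055--1080.

\bibitem{BGL} B. Bercu, F. Gamboa and M. Lavielle, \emph{Sharp large deviations for Gaussian quadratic forms with applications}, ESAIM Probab. Statist. \textbf{4} (2000), 1--24.

\bibitem{BGR} B. Bercu, F. Gamboa and A. Rouault, \emph{Large deviations for quadratic forms of stationary Gaussian processes}, Stochastic Process. Appl. \textbf{71} (1997), 75--90.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BLWZ} J. Blanchet, R. J. A. Laeven, X. Wang and B. Zwart, \emph{Sample path large deviations for multivariate heavy-tailed Hawkes processes and related L\'evy processes}, arXiv:2504.01119.

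\bibitem{BL} H. Brezis and E. Lieb, \emph{A relation between pointwise convergence of functions and convergence of functionals}, Proc. Amer. Math. Soc. \textbf{88} (1983), 486--490.

\bibitem{BMW} G. Buritic\'a, T. Mikosch and O. Wintenberger, \emph{Large deviations of $\ell^p$-blocks of regularly varying time series and applications to cluster inference}, Stochastic Process. Appl. \textbf{161} (2023), 68--101.

\bibitem{DR85} R. A. Davis and S. I. Resnick, \emph{Limit theory for moving averages of random variables with regularly varying tail probabilities}, Ann. Probab. \textbf{13} (1985), 179--195.

\bibitem{DR86} R. A. Davis and S. I. Resnick, \emph{Limit theory for the sample covariance and correlation functions of moving averages}, Ann. Statist. \textbf{14} (1986), 533--558.

\bibitem{DTW} C. Dombry, C. Tillier and O. Wintenberger, \emph{Hidden regular variation for point processes and the single/multiple large point heuristic}, Ann. Appl. Probab. \textbf{32} (2022), 191--234.

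\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, \emph{Large deviations for stationary Gaussian processes}, Comm. Math. Phys. \textbf{97} (1985), 187--210.

\bibitem{HL} H. Hult and F. Lindskog, \emph{Regular variation for measures on metric spaces}, Publ. Inst. Math. (Beograd) (N.S.) \textbf{80(94)} (2006), 121--140.

\bibitem{HS} H. Hult and G. Samorodnitsky, \emph{Large deviations for point processes based on stationary sequences with heavy tails}, J. Appl. Probab. \textbf{47} (2010), 1--40.

\bibitem{Leech} J. Leech, \emph{On the representation of $1,2,\dots,n$ by differences}, J. London Math. Soc. \textbf{31} (1956), 160--169.

\bibitem{LRR} F. Lindskog, S. I. Resnick and J. Roy, \emph{Regularly varying measures on metric spaces: hidden regular variation and hidden jumps}, Probab. Surv. \textbf{11} (2014), 270--314.

\bibitem{MMW} M. Matsui, T. Mikosch and O. Wintenberger, \emph{Self-normalized partial sums of heavy-tailed time series}, arXiv:2303.17221.

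\bibitem{MW} T. Mikosch and O. Wintenberger, \emph{A large deviations approach to limit theory for heavy-tailed time series}, Probab. Theory Related Fields \textbf{166} (2016), 233--269.

\bibitem{MV} C. Mukherjee and S. R. S. Varadhan, \emph{Brownian occupation measures, compactness and large deviations}, Ann. Probab. \textbf{44} (2016), 3934--3964.

\bibitem{RR} S. I. Resnick and J. Roy, \emph{Hidden regular variation of moving average processes with heavy-tailed innovations}, J. Appl. Probab. \textbf{51A} (2014), 267--279; arXiv:1309.7909.

\bibitem{RBZ} C.-H. Rhee, J. Blanchet and B. Zwart, \emph{Sample path large deviations for L\'evy processes and random walks with regularly varying increments}, Ann. Probab. \textbf{47} (2019), 3551--3605.

\bibitem{WS} J. Wang and G. Samorodnitsky, \emph{Clustering of large deviations events in heavy-tailed moving average processes: the catastrophe principle in the short-memory case}, arXiv:2506.10256.

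\end{thebibliography}

\end{document}
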